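# A short proof of the O(1/t) rate of a corrected ADMM with three separable operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** He's lecture [1] corrects the direct three-block extension of ADMM for convex problems with the constraint $Ax+y+z=b$, and proves an ergodic $O(1/t)$ rate. We give a shorter proof, assuming convexity and solvability of the subproblems. Once the comparison point is moved to the origin, the three subproblems give three copies of one elementary inequality, and their sum is the required estimate. No matrix calculation is involved. For a correction step $\alpha\in(0,1]$ the constant is $1/(2\alpha(t+1))$. This agrees with [1] for its main method, $\alpha=1$. For $\alpha<1$ the factor $1/\alpha$ is missing from [1], and we show that it is necessary. When a saddle point exists, the same inequalities also give the contraction property and, for $\alpha<1$, the non-ergodic rate.

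**Keywords:** ADMM, separable convex programming, Gaussian back substitution, convergence rate

## 1 Introduction

The alternating direction method of multipliers (ADMM) [2, 3] solves linearly constrained convex problems with two blocks of variables. It minimizes the augmented Lagrangian in each block in turn and then updates the multiplier. We consider the three-block problem

$$
\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+y+z=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}. \tag{1.1}
$$

Here $\theta_1:\mathbb R^n\to\mathbb R$ and $\theta_2,\theta_3:\mathbb R^m\to\mathbb R$ are convex, $A\in\mathbb R^{m\times n}$, and the three sets are nonempty, closed and convex.

With three blocks, the direct extension of ADMM can fail to converge [4]. Xu and Wang [5] give a counterexample of the form (1.1) with $A=I$. The method of [1] runs the direct extension and then adds the old $z$ minus the new $z$ to the new $y$. Its damped version is an instance of the Gaussian back substitution method of He, Tao and Yuan [6], whose rates are studied in [7]. The main theorem of [1], Theorem 4.1 there, is an ergodic $O(1/t)$ bound that includes the undamped method.

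The shortest earlier proof known to us uses the prediction-correction framework of He and Yuan [8, 9, 10]; see [10, Section 4.2] together with [11, Lemma 2.1]. It has four steps.

1. Rewrite the optimality conditions around a common multiplier, obtaining a variational inequality with a nonsymmetric block matrix $Q$.
2. Express the correction through a second matrix $M$, and verify $HM=Q$ for a positive definite $H$.
3. Apply a four-point identity and reduce its remainder to the quadratic form of $Q^T+Q-M^THM$.
4. Compute this matrix and check that it is positive semidefinite.

We replace these steps by a change of origin and three applications of Lemma 3.1, whose proof is one line. Each subproblem is used as it stands, and the intermediate terms cancel on addition. Both the norm and the correction can be read off from the terms that remain.

The method, the norm and the estimates come from [1], and the auxiliary multiplier goes back to [8]. Our contribution is the proof. Its ingredients also have precedents. Lemma 3.1 is a rearrangement of the usual three-point inequality for a proximal step (cf. [12]). Moving a solution to the origin is a common device, which we apply to an arbitrary, possibly infeasible, comparison point. Squared partial sums of blocks appear in the analysis of the direct extension under strong convexity by Lin, Ma and Zhang [13]. Malitsky and Tam [14, Lemma 4.3] sum monotonicity inequalities along the sweep of a different splitting method.

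Section 2 fixes the notation and the change of origin. Section 3 proves the one-step estimate, and Section 4 sums it to obtain the main theorem. Section 5 treats the non-ergodic rate and Section 6 concludes. The appendix explains the dependence on $\alpha$.

## 2 The variational inequality and a change of origin

Write $u=(x,y,z)$, $w=(u,\lambda)$, $v=(y,z,\lambda)$ and $\mathcal W=\mathcal X\times\mathcal Y\times\mathcal Z\times\mathbb R^m$. Set

$$
\theta(u)=\theta_1(x)+\theta_2(y)+\theta_3(z),\qquad R(u)=Ax+y+z-b,\qquad L(u,\lambda)=\theta(u)-\lambda^TR(u).
$$

The operator of the associated variational inequality is $F(w)=(-A^T\lambda,-\lambda,-\lambda,R(u))$. As in [1], the accuracy of $\tilde w$ against a comparison point $w\in\mathcal W$ is measured by

$$
g(\tilde w,w):=\theta(\tilde u)-\theta(u)+(\tilde w-w)^TF(w)=L(\tilde u,\lambda)-L(u,\tilde\lambda). \tag{2.1}
$$

This function is convex in $\tilde w$. If $w^*$ is a saddle point of $L$ on $\mathcal W$, then $g(\tilde w,w^*)\ge0$ for all $\tilde w\in\mathcal W$.

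Fix $\beta>0$, $\alpha\in(0,1]$ and any $v^0\in\mathbb R^{3m}$. An iteration of the method has two parts.

**Prediction step.** Given $v^k=(y^k,z^k,\lambda^k)$, compute

$$
\begin{aligned}
\bar x^k&\in\operatorname{Argmin}\{\theta_1(x)+\tfrac\beta2\|Ax+y^k+z^k-b-\lambda^k/\beta\|^2\mid x\in\mathcal X\},\\
\bar y^k&\in\operatorname{Argmin}\{\theta_2(y)+\tfrac\beta2\|A\bar x^k+y+z^k-b-\lambda^k/\beta\|^2\mid y\in\mathcal Y\},\\
\bar z^k&\in\operatorname{Argmin}\{\theta_3(z)+\tfrac\beta2\|A\bar x^k+\bar y^k+z-b-\lambda^k/\beta\|^2\mid z\in\mathcal Z\},\\
\bar\lambda^k&=\lambda^k-\beta R(\bar u^k).
\end{aligned}\tag{2.2}
$$

**Correction step.** Set

$$
\hat v^k=(\bar y^k+z^k-\bar z^k,\ \bar z^k,\ \bar\lambda^k),\qquad v^{k+1}=(1-\alpha)v^k+\alpha\hat v^k. \tag{2.3}
$$

We assume throughout that the minimizers in (2.2) exist. Any choice among them is allowed. The auxiliary point and the norm of [1, (4.1) and (3.13)] can be written as

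$$
r^k=R(\bar x^k,y^k,z^k),\qquad \tilde\lambda^k=\lambda^k-\beta r^k,\qquad \tilde w^k=(\bar u^k,\tilde\lambda^k)\in\mathcal W, \tag{2.4}
$$

$$
\|v\|_H^2=\beta\|y+z\|^2+\beta\|z\|^2+\tfrac1\beta\|\lambda\|^2. \tag{2.5}
$$

**Change of origin.** Given $w^\circ\in\mathcal W$, substitute $u=u^\circ+u'$ and $\lambda=\lambda^\circ+\beta\lambda'$. Translate the three sets accordingly, and put

$$
b'=-R(u^\circ),\qquad \beta\,\theta'(u')=\theta(u^\circ+u')-\theta(u^\circ)-(\lambda^\circ)^T(Ax'+y'+z').
$$

Then $\theta'$ is a sum of three convex functions $\theta_i'$, one for each block, with $\theta_i'(0)=0$. Moreover,

$$
R(u)=R'(u'),\qquad L(u,\lambda)=L(u^\circ,\lambda^\circ)+\beta L'(u',\lambda').
$$

Each subproblem in (2.2) minimizes $L+\frac\beta2\|R\|^2$ in one block. This function equals $\beta(L'+\frac12\|R'\|^2)$ up to a constant. Also, $\lambda-\beta R$ becomes $\lambda'-R'$, and (2.3) keeps its form. Hence the substitution turns (2.2)–(2.4) into the same iteration for the primed problem, with penalty parameter $1$. It sends $w^\circ$ to $0$, and it divides $g$, $\beta\|r^k\|^2$ and all squared $H$-distances by the common factor $\beta$.

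## 3 Contraction property of the method

### 3.1 The inequality given by the prediction step

Let $f$ be convex, let $B$ be a matrix, and let $a,c$ be vectors. Suppose that $\bar\xi$ minimizes $f(\xi)+\frac12\|a+B\xi+c\|^2$ over a convex set $C$. Comparing $\bar\xi$ with $\bar\xi+\tau(\xi-\bar\xi)$ and letting $\tau\downarrow0$ gives the usual optimality condition

$$
f(\bar\xi)-f(\xi)+(B\bar\xi-B\xi)^T(a+B\bar\xi+c)\le0,\qquad\forall\,\xi\in C. \tag{3.1}
$$

**Lemma 3.1.** *In this setting, suppose that $0\in C$ and $f(0)=0$, and put $d=B\bar\xi$. Then*

$$
2f(\bar\xi)+\|a+d\|^2+\|d+c\|^2\le\|a\|^2+\|c\|^2 .
$$

**Proof.** The left side minus the right side is $2[f(\bar\xi)+d^T(a+d+c)]$, which is nonpositive by (3.1) with $\xi=0$. ∎

**Lemma 3.2.** *For every $k\ge0$ and every $w\in\mathcal W$,*

$$
2g(\tilde w^k,w)+\beta\|r^k\|^2+\|\hat v^k-v\|_H^2\le\|v^k-v\|_H^2 . \tag{3.2}
$$

**Proof.** By the change of origin with $w^\circ=w$, we may assume that $w=0\in\mathcal W$, $\beta=1$ and $\theta_i(0)=0$. Then $g(\tilde w^k,0)=\theta(\bar u^k)-b^T\tilde\lambda^k$.

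Put $h=A\bar x^k-b-\lambda^k$, so that $h+\bar y^k+\bar z^k=-\bar\lambda^k$. Apply Lemma 3.1 to the three subproblems, taking $(a,c)$ to be $(-b-\lambda^k,\,y^k+z^k)$, $(h,\,z^k)$ and $(h+\bar y^k,\,0)$ in turn:

$$
\begin{aligned}
2\theta_1(\bar x^k)+\|h\|^2+\|b+r^k\|^2&\le\|b+\lambda^k\|^2+\|y^k+z^k\|^2,\\
2\theta_2(\bar y^k)+\|h+\bar y^k\|^2+\|\bar y^k+z^k\|^2&\le\|h\|^2+\|z^k\|^2,\\
2\theta_3(\bar z^k)+\|\bar\lambda^k\|^2+\|\bar z^k\|^2&\le\|h+\bar y^k\|^2 .
\end{aligned}\tag{3.3}
$$

Add the three lines. The terms containing $h$ cancel. Since

$$
\|\bar y^k+z^k\|^2+\|\bar z^k\|^2+\|\bar\lambda^k\|^2=\|\hat v^k\|_H^2
$$

and

$$
\|b+\lambda^k\|^2-\|b+r^k\|^2=2b^T\tilde\lambda^k+\|\lambda^k\|^2-\|r^k\|^2,
$$

what remains is (3.2). ∎

The display (3.3) also explains the correction. One sweep replaces the squared norms of $y^k+z^k$ and $z^k$ by those of $\bar y^k+z^k$ and $\bar z^k$. Requiring these last two vectors to be $\hat y^k+\hat z^k$ and $\hat z^k$ gives exactly the formula in (2.3).

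### 3.2 The effect of the correction step

The next statement is Theorem 3.1 of [1]. It is needed only in Section 5. Put $e_k=\|v^k-\hat v^k\|_H$. For comparison with [1], note that

$$
e_k^2=\beta\|y^k-\bar y^k\|^2+\beta\|z^k-\bar z^k\|^2+\tfrac1\beta\|\lambda^k-\bar\lambda^k\|^2,
$$

which is written $\|v^k-\bar v^k\|_D^2$ there, and that $r^k=(y^k-\bar y^k)+(z^k-\bar z^k)+(\lambda^k-\bar\lambda^k)/\beta$.

**Theorem 3.1.** *If $w^*$ is a saddle point of $L$ on $\mathcal W$ and $\alpha\in(0,1]$, then*

$$
\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\alpha(1-\alpha)e_k^2-\alpha\beta\|r^k\|^2. \tag{3.4}
$$

**Proof.** The norm (2.5) comes from an inner product, so (2.3) gives

$$
\|v^{k+1}-v^*\|_H^2=(1-\alpha)\|v^k-v^*\|_H^2+\alpha\|\hat v^k-v^*\|_H^2-\alpha(1-\alpha)e_k^2 .
$$

Insert (3.2) with $w=w^*$ and use $g(\tilde w^k,w^*)\ge0$. ∎

## 4 The ergodic convergence rate

**Theorem 4.1.** *Let the iterates for the convex problem (1.1) be generated by (2.2)–(2.4), with $\beta>0$ and $\alpha\in(0,1]$. For an integer $t\ge0$, put*

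$$
\tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k .
$$

*Then $\tilde w_t\in\mathcal W$ and*

$$
\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac{\|v-v^0\|_H^2}{2\alpha(t+1)},\qquad\forall\,w\in\mathcal W. \tag{4.1}
$$

**Proof.** The average lies in $\mathcal W$ because $\mathcal W$ is convex. By convexity of the squared norm and Lemma 3.2,

$$
\|v^{k+1}-v\|_H^2\le(1-\alpha)\|v^k-v\|_H^2+\alpha\|\hat v^k-v\|_H^2\le\|v^k-v\|_H^2-2\alpha\,g(\tilde w^k,w).
$$

Summing over $k=0,\dots,t$ and using the convexity of $g(\cdot,w)$, we obtain

$$
2\alpha(t+1)\,g(\tilde w_t,w)\le2\alpha\sum_{k=0}^tg(\tilde w^k,w)\le\|v^0-v\|_H^2 .\qquad∎
$$

In particular, let $\mathcal D\subset\mathcal W$ be nonempty and compact, and let $\rho=\max_{w\in\mathcal D}\|v-v^0\|_H$. Then $\sup_{w\in\mathcal D}g(\tilde w_t,w)\le\epsilon$ as soon as $t+1\ge\rho^2/(2\alpha\epsilon)$.

For $\alpha=1$, (4.1) is Theorem 4.1 of [1], with the same average, norm and constant. The text of [1] keeps the constant $1/(2(t+1))$ for $\alpha<1$ as well, because a factor $1/\alpha$ is dropped at the start of the proof of its Lemma 4.3. The appendix shows that this version is false and that the factor $1/\alpha$ in (4.1) is best possible.

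## 5 The non-ergodic convergence rate

The cancellation in (3.3) also applies to the difference of two iterations.

**Lemma 5.1.** *For all $j,k\ge0$, we have $\|\hat v^j-\hat v^k\|_H\le\|v^j-v^k\|_H$.*

**Proof.** By Section 2 we may take $\beta=1$. Let $\Delta$ denote the value of a quantity at iteration $j$ minus its value at iteration $k$. For each block, choose $a,c,d$ as in the proof of Lemma 3.2. Write (3.1) at each of the two iterations, with $\xi$ equal to the minimizer from the other, and add. The function values cancel, leaving $\Delta d^T(\Delta a+\Delta d+\Delta c)\le0$. Equivalently,

$$
\|\Delta a+\Delta d\|^2+\|\Delta d+\Delta c\|^2\le\|\Delta a\|^2+\|\Delta c\|^2 .
$$

Thus (3.3) holds for the differences, with the terms $\theta_i$ and the constant vector $b$ deleted. Its three lines add up to $\|\Delta r\|^2+\|\Delta\hat v\|_H^2\le\|\Delta v\|_H^2$. ∎

The standard argument for Krasnosel'skii–Mann iterations (see [15, Chapter 5]) now gives Theorem 5.1 and estimate (5.3) of [1].

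**Theorem 5.1.** *For $\alpha\in(0,1]$, the sequence $\{e_k\}$ is non-increasing. If $\alpha<1$ and $w^*$ is a saddle point of $L$ on $\mathcal W$, then*

$$
e_t^2\le\frac{\|v^0-v^*\|_H^2}{\alpha(1-\alpha)(t+1)},\qquad\forall\,t\ge0 .
$$

**Proof.** By the triangle inequality, Lemma 5.1 and (2.3),

$$
e_{k+1}\le\|v^{k+1}-\hat v^k\|_H+\|\hat v^k-\hat v^{k+1}\|_H\le(1-\alpha)e_k+\|v^k-v^{k+1}\|_H=e_k .
$$

Summing (3.4) then gives

$$
\alpha(1-\alpha)(t+1)e_t^2\le\alpha(1-\alpha)\sum_{k=0}^te_k^2\le\|v^0-v^*\|_H^2.\qquad∎
$$

## 6 Conclusions

The ergodic rate of the method in [1] follows from two telescoping sums, one over the three blocks and one over the iterations. The first uses only the optimality conditions of the subproblems, written as inequalities between squared norms. Evaluated at a saddle point it gives the contraction property. Applied to the difference of two iterations it gives the monotonicity behind the non-ergodic rate for $\alpha<1$.

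## Appendix. Why do the estimates depend on $\alpha$?

Both examples have $m=n=1$, $A=1$, $b=0$, $\beta=1$ and $\theta_2=\theta_3=0$.

**The factor $1/\alpha$ in (4.1) is best possible.** Fix $\alpha\in(0,1]$ and $t\ge0$. Take

$$
\mathcal X=[-1,1],\qquad\mathcal Y=\mathcal Z=\{0\},\qquad\theta_1(x)=(t+1)x,\qquad v^0=0 .
$$

This problem has the saddle point $(0,0,0,t+1)$. By induction, for $0\le k\le t$,

$$
y^k=z^k=0,\qquad\lambda^k=\alpha k,\qquad\bar x^k=-1,\qquad\bar\lambda^k=\tilde\lambda^k=\alpha k+1.
$$

Indeed, the unconstrained minimizer of the $x$-subproblem is $\alpha k-(t+1)\le-1$. Hence $\tilde w_t=(-1,0,0,1+\alpha t/2)$. For $w=(-1,0,0,\alpha(t+1))$ we find

$$
g(\tilde w_t,w)=\frac{\alpha(t+2)}2-1,\qquad\frac{\|v-v^0\|_H^2}{2\alpha(t+1)}=\frac{\alpha(t+1)}2 .
$$

The ratio of these quantities tends to $1$ as $t\to\infty$. Therefore $1/\alpha$ cannot be replaced by a smaller factor independent of $t$ and of the problem. In particular, it cannot be replaced by $1$ when $\alpha<1$.

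**The non-ergodic rate requires $\alpha<1$.** Take $\theta_1=0$, $\mathcal X=\mathcal Z=\mathbb R$, $\mathcal Y=\{0\}$ and $\alpha=1$. The origin is a saddle point. Starting from $v^0=(1,0,0)$, the method gives $v^1=(-1,1,0)$ and $v^2=v^0$. Thus $e_k^2=2$ for every $k$. A similar cycle for another splitting method appears in [14, Remark 4.4].
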